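# Ridge on Similar Features, Lasso on Dissimilar Ones: A Superpolynomial Lower Bound for Quadratic and Second-Order Cone Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pairwise Elastic Net rests on a simple rule: treat similar features as Ridge regression does, and dissimilar features as the Lasso does. We ask what it takes for a convex penalty to follow this rule for every 0/1 similarity matrix on $p$ features. One semidefinite constraint of order $p+1$ is enough. We prove that no linear, quadratic or second-order cone program of polynomial size is enough, even approximately. For fixed $c$ and any cluster size $\omega$ up to a small multiple of $\sqrt{\log p}$, there is a similarity matrix on which every such program of size $p^c$ misses the rule by a factor $\Omega_c(\sqrt\omega)$. This is tight, since the plain Lasso misses it by at most $\sqrt\omega$. In the worst case the factor exceeds every power of $\log p$, and reducing it to a fixed power requires size $p^{\Omega(\log\log p)}$. The bounds cover arbitrary convex constraints of small dimension.

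## 1 INTRODUCTION

In penalized linear regression, the shape of the penalty decides how weight is shared among related features. Ridge regression (Hoerl & Kennard, 1970) spreads it over them, while the Lasso (Tibshirani, 1996) makes them compete. The Elastic Net (Zou & Hastie, 2005) fixes one compromise for all features.

Lorbert et al. (2010) proposed to make this choice locally. Given a similarity matrix $R$, their Pairwise Elastic Net (PEN) can use the penalty

$$|\beta|^TP|\beta|,\qquad P=I+\mathbf 1\mathbf 1^T-R. \tag{1}$$

This equals $\|\beta\|_2^2$ when the active features are mutually similar, and $\|\beta\|_1^2$ when they are mutually dissimilar. We call this pair of requirements the *Ridge–Lasso rule*. However, (1) is convex only if $P$ is positive semidefinite (PSD), which already fails for

$$R=\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad P=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix}.$$

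Lorbert et al. restore convexity by shrinking $P$ toward the identity. The result is a quadratic program, but it no longer follows the rule.

In this example the loss is avoidable, because the squared Group Lasso (Yuan & Lin, 2006) follows the rule exactly. For general $R$ one can give the latent Group Lasso (Jacob et al., 2009) a group for every cluster, but there may be exponentially many clusters. Is there always a small quadratic or second-order cone program that follows the rule, at least approximately?

The closest earlier work concerns the clique versus independent set problem. There one seeks a small linear program that contains the indicator of every clique of a graph, and on which the coordinates in any independent set sum to at most $t$. For $t=1$, Yannakakis (1991) achieved size $p^{O(\log p)}$. Göös (2015) proved a superpolynomial lower bound, which Balodis et al. (2021) made nearly optimal and Pabbaraju (2026) made optimal. Bounds for $t=2$ follow from Göös et al. (2018, 2022).

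These results do not answer our question. A unit Ridge vector spread over a cluster of size $\omega$ has entries $\omega^{-1/2}$. Hardness at level $t$ therefore only shows that the rule is missed by a factor $t/\sqrt\omega$. What matters is how $t$ compares with the cluster size, and it has to exceed $\sqrt\omega$. We know of no earlier bound that does so. Our argument reaches $t=\Omega(\omega)$, the largest possible order.

Our main contribution is thus a limit on all small second-order cone replacements for the PEN. On some similarity matrices they follow the rule no better, up to a constant, than the Lasso, which ignores similarity altogether. The penalty may depend on $R$ in any way, and need not be pairwise, homogeneous or sign-invariant.

In §2 we define distortion and size and give the upper bounds, including an exact semidefinite repair of (1). In §3 we build the tournament construction behind the lower bound, which is proved in §4. §5 states the consequence for the estimator. Throughout, $\log$ has base 2.

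## 2 THE RIDGE–LASSO RULE

Let $R\in\{0,1\}^{p\times p}$ be symmetric with unit diagonal. A *cluster* is a set of features with $R_{ij}=1$ for every pair in it. A *dissimilar set* has $R_{ij}=0$ for every pair of distinct members. Let $\omega$ be the size of the largest cluster.

A convex set $B\subseteq\mathbb R^p$ has *distortion at most* $D$ if:

1. $B$ contains every $\beta$ that is supported on a cluster and has $\|\beta\|_2\le1$;
2. every $\beta\in B$ supported on a dissimilar set has $\|\beta\|_1\le D$.

A penalty has distortion at most $D$ if a positive multiple of one of its sublevel sets does. A penalty that follows the rule has distortion 1. The Lasso has distortion at most $\sqrt\omega$, as the set $\{\|\beta\|_1\le\sqrt\omega\}$ shows.

An *$(r,d)$-description* of $B$ is a representation

$$B=\{\beta:\ \exists z,\ (\beta,z)\in\mathcal A,\ \ L_j(\beta,z)\in C_j\ \text{ for } j=1,\dots,r\}. \tag{2}$$

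Here $\mathcal A$ is an affine subspace, the $L_j$ are linear maps, and each $C_j$ is an arbitrary convex set in a space of dimension at most $d$. Auxiliary variables and linear equations are not counted.

A second-order cone of dimension $q$ splits into $O(q)$ cones of dimension 3. Linear, convex quadratic and second-order cone programs of polynomial size therefore have polynomial $r$ and $d=3$. This covers every convex PEN, OSCAR (Bondell & Reich, 2008), and overlapping or latent Group Lassos with polynomially many groups. A semidefinite program with blocks of order $b$ has $d\le b^2$.

We first record how far the PEN itself can be from the rule.

**Proposition 2.1.** *Let $R$ describe $k$ disjoint groups of $k$ features. For every PSD matrix $P$ with nonnegative entries, $|\beta|^TP|\beta|$ has distortion at least $\sqrt{k/2}$.*

*Proof.* Scale $P$ so that $B=\{|\beta|^TP|\beta|\le1\}$. Condition 1 gives $P_{ii}\le1$ and $\mathbf 1_G^TP\mathbf 1_G\le k$ for each group $G$. By Cauchy–Schwarz, $\mathbf 1_G^TP\mathbf 1_{G'}\le k$ for any two groups. Let $S$ contain one independent uniform feature from each group. Then $\mathbb E\,\mathbf 1_S^TP\mathbf 1_S\le k+k(k-1)/k\le2k$. So $\mathbf 1_S/\sqrt{2k}\in B$ for some dissimilar set $S$ of size $k$. □

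### 2.1 PENALTIES THAT FOLLOW THE RULE

For $P$ as in (1), define

$$J_R(\beta)=\min\Big\{\sum_{i,j}P_{ij}|Z_{ij}|:\ Z\succeq\beta\beta^T\Big\}. \tag{3}$$

The constraint is one linear matrix inequality of order $p+1$. This is a standard type of relaxation, in the spirit of Lovász (1979), and its dual is a variational Gram function (Jalali et al., 2017). It applies to graded similarities too.

**Proposition 2.2.** *Let $R\in[0,1]^{p\times p}$ be symmetric with unit diagonal. Then $J_R$ is convex, and $J_R(\beta)\ge|\beta|^TQ|\beta|$ for every PSD $Q$ with $0\le Q_{ij}\le P_{ij}$. It equals (1) whenever the principal submatrix of $P$ on the support of $\beta$ is PSD. In particular, it follows the rule.*

*Proof.* The objective and constraint in (3) are jointly convex in $(\beta,Z)$. With $\Delta=\operatorname{diag}(\operatorname{sgn}\beta)$, every feasible $Z$ satisfies

$$\sum_{i,j} P_{ij}|Z_{ij}|\ge\langle\Delta Q\Delta,Z\rangle\ge|\beta|^TQ|\beta|.$$

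For equality, let $Q$ be the principal submatrix padded with zeros, and take $Z=\beta\beta^T$. That submatrix is $I$ on a cluster and $\mathbf 1\mathbf 1^T$ on a dissimilar set. □

Second-order cones also suffice if quasi-polynomial size is allowed. Yannakakis (1991) showed that, for clusters $C$ and dissimilar sets $S$, one can write $1-|C\cap S|=\sum_ja_j(C)b_j(S)$ with $p^{O(\log p)}$ terms and $a_j,b_j\ge0$. Consider the vectors with $\|\beta\|_2\le1$ for which some $z\ge|\beta|$ and $a\ge0$ satisfy

$$\sum_{i\in S}z_i+\sum_ja_jb_j(S)=1\quad\text{for every dissimilar set } S.$$

They form a set of distortion 1: for $\beta$ supported on $C$, take $z=\mathbf 1_C$ and $a_j=a_j(C)$.

## 3 HIDING THE WINNER OF A TOURNAMENT

A cluster and a dissimilar set share at most one feature. We will encode this as the fact that at most one player in a tournament beats all the others. This section shows that limited views of the games cannot certify that fact.

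Fix integers $h,k\ge2$ and put $m=4h^4-1$. The *players* are the elements of $[k]$, a *game* is a pair of players, and a *tournament* $g$ assigns an outcome to each game. A *winner* wins all of its games. Put $f(g)=1$ if $g$ has a winner, and $f(g)=0$ otherwise.

A set $\Gamma$ of games is *small* if there are sets $H\subseteq W\subseteq[k]$, with $|H|\le h$ and $|W|\le m$, such that every game in $\Gamma$ involves a player of $H$ or two players of $W$. A *witness* is a set of $h^2$ games that forms either a matching or $h$ vertex-disjoint stars with $h$ leaves each.

**Lemma 3.1.** *(a) A set of games that contains no witness is small.*

*(b) If $N\ge50h^2\ln k$, there are sets $S_1,\dots,S_k\subseteq[N]$, each of size at most $2N/h$, such that every witness $\Gamma$ satisfies*

$$\Big|\bigcup_{\{u,v\}\in\Gamma}S_u\cap S_v\Big|\ge N/4 .$$

*Proof.* (a) Let $H$ be the set of players of degree at least $h(h+1)$. If $|H|\ge h$, we can fix $h$ of them as centers and choose disjoint stars greedily. So $|H|<h$.

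Among the games that avoid $H$, a maximal matching has fewer than $h^2$ games. Its endpoints meet all games that avoid $H$, so those games involve at most $2h^2\cdot h(h+1)$ players. Adding $H$ gives a set $W$ of size at most $h+2h^3(h+1)\le m$.

(b) Put each coordinate in each $S_u$ independently with probability $1/h$. A matching witness covers a given coordinate with probability at least $1-1/e>0.63$. One star covers it with probability at least $0.63/h$, so $h$ disjoint stars do so with probability at least $1-e^{-0.63}>0.46$. There are at most $k^{2h^2}$ witnesses. By the Hoeffding and Chernoff bounds, the construction fails with probability at most

$$k^{2h^2}e^{-0.08N}+ke^{-N/(3h)}<1.\qquad\square$$

The next lemma is the heart of the argument. It gives a signed measure that looks like a probability distribution on every small set of games, although its expected number of winners is linear in $k$.

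**Lemma 3.2.** *Suppose $\tau=k/(8h^4\,64^h)>1$. There is a signed measure $\psi$ on tournaments with total mass $1$, total variation at most $k$, and $\psi(f)=\tau$, whose marginal on every small set of games is nonnegative.*

*Proof.* Let $K=8^h$. Fix a tournament on $K$ *classes* in which any set of at most $h$ classes is beaten by some further class. It exists by the argument of Erdős (1963): a uniformly random tournament fails with probability at most $K^h(1-2^{-h})^{K-h}<1$.

A labeling $\sigma:[k]\to[K]$ defines a tournament $g_\sigma$. Games between different classes follow the class tournament, and within a class the smaller index prevails. Let $n_a$ be the size of class $a$. Draw $q\sim\mathrm{Dirichlet}(2,\dots,2)$, and then draw the labels independently from $q$. The law of $\sigma$ is

$$\pi_k(\sigma)=\frac{(2K-1)!}{(k+2K-1)!}\prod_a(n_a+1)!\,. \tag{4}$$

We define two nonnegative measures on tournaments.

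- The probability measure $\nu_1$ picks a uniform player $u$, labels the others by $\pi_{k-1}$, and lets $u$ beat everyone. Its tournaments always have a winner.
- The measure $\nu_0$ places weight $\pi_k(\sigma)\min_a\frac{(n_a-m)_+}{n_a+1}$ on $g_\sigma$, for each $\sigma$. When this weight is positive, all classes are nonempty, so there is no winner.

We first bound the mass $|\nu_0|$. We have $\mathbb E[1/(n_a+1)\mid q]\le1/(kq_a)$ and $\mathbb E[1/q_a]=2K-1$. Therefore

$$1-|\nu_0|\le\sum_a\mathbb E\,\frac{m+1}{n_a+1}\le\frac{2(m+1)K^2}{k}=\frac1\tau. \tag{5}$$

Next, let $\Gamma$ be small, with sets $H\subseteq W$, and let $\phi\ge0$ depend only on the games in $\Gamma$. We claim that

$$\nu_1(\phi)\ge\nu_0(\phi). \tag{6}$$

Choose a class $a^*$ that beats every class in $\sigma(H)$, as a function of $\sigma|_H$ alone. Let $u\notin W$ have label $a^*$. All games of $u$ in $\Gamma$ are against $H$, and $u$ already wins them. Promoting $u$ to winner therefore leaves $\phi$ unchanged.

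On such pairs the map $(\sigma,u)\mapsto(u,\sigma_{-u})$ is injective, because $\sigma|_H$ determines the deleted label. By (4), the image has probability

$$\frac{\pi_{k-1}(\sigma_{-u})}{k}=\pi_k(\sigma)\frac{k+2K-1}{k(n_{a^*}+1)}\ge\frac{\pi_k(\sigma)}{n_{a^*}+1}$$

in the construction of $\nu_1$. Each $\sigma$ has at least $(n_{a^*}-m)_+$ choices of $u$. Summing proves (6).

Finally, set $\psi=\tau\nu_1-(\tau-1)\nu_0/|\nu_0|$. It has mass 1, total variation at most $2\tau\le k$, and $\psi(f)=\tau$. By (5), $(\tau-1)/|\nu_0|\le\tau$, so (6) gives $\psi(\phi)\ge0$. □

Informally, the random class proportions are what carry us past the square root. With fixed proportions, class sizes would fluctuate on the scale $\sqrt k$, and an added player would change their probabilities by a relative amount of order $1/\sqrt k$. Here they fluctuate on the scale $k$, and the loss in (5) is of order $1/k$.

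## 4 THE LOWER BOUND

To pass from tournaments to convex programs we use the method of Chan et al. (2016): factor the slack, discard negligible terms, apply Chang's lemma (Chang, 2002), and plant the instance at random. We need a version for constraints of dimension greater than one. It uses a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Lemma 4.1.** *Let $T$ be uniform on a finite cube $\{\pm1\}^{\mathcal C}$. Let $\mathcal F$ be a finite family of functions of $T$, with mean $1$ and values in $[0,e^\Lambda]$, whose span has dimension at most $d'$. For every $\gamma>0$ and integer $L\ge1$, there is $\mathcal H\subseteq\mathcal C$ with $|\mathcal H|\le2d'L\Lambda/\gamma^2$ such that*

$$\big|\mathbb E[b\mid T_A]-\mathbb E[b\mid T_{A\cap\mathcal H}]\big|\le2^Ld'\gamma$$

*for all $b\in\mathcal F$ and all sets $A$ of at most $L$ coordinates.*

*Proof.* Choose a basis of the span from $\mathcal F$ with largest absolute determinant. By Cramer's rule, every member of $\mathcal F$ has coefficients in $[-1,1]$ in this basis.

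Fix a basis function $b$. Among the Fourier characters of degree at most $L$ whose coefficient in $b$ exceeds $\gamma$ in magnitude, take a maximal family that is independent over $\mathbb F_2$. Say it has $j$ members, and let $V$ be their sum, each signed as its coefficient. Then $V$ is a sum of $j$ independent uniform signs. By Jensen's inequality,

$$e^{j\gamma^2}\le\mathbb E[b\,e^{\gamma V}]\le e^{\Lambda+j\gamma^2/2},$$

so $j\le2\Lambda/\gamma^2$.

Let $\mathcal H$ be the union of the supports of the chosen characters, over all basis functions. By maximality, a character of degree at most $L$ that is not supported in $\mathcal H$ has coefficient at most $\gamma$ in magnitude in each basis function. Its coefficient in any member of $\mathcal F$ is then at most $d'\gamma$ in magnitude. The difference in the statement is a sum of at most $2^L$ such terms. □

We can now prove the main result. The case $\ell=1$ contains all the ideas. Larger $\ell$ permits larger clusters.

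**Theorem 4.2.** *Let $c,\ell,k,p$ be positive integers, put $Y=p^{1/(10^5c\ell^2)}$, and suppose $2^{\ell k^2}\le Y$. There is a 0/1 similarity matrix on $p$ features, with $\omega=k^\ell$, that has the following property. If a convex set has distortion at most $D$ and an $(r,d)$-description with $r\le p^c$ and $d\le Y$, then*

$$D\ge2^{-400c\ell^2}\sqrt\omega .$$

*Proof.* Call the set $B$ and put $t=D\sqrt\omega$. We must show that $t\ge2^{-400c\ell^2}\omega$. From condition 1 we use only that

$$B\text{ contains every }\beta\text{ supported on a cluster with }\|\beta\|_\infty\le\omega^{-1/2}. \tag{7}$$

Applying (7) to a single feature gives $t\ge1$. This proves the claim when $k\le2^{400c\ell}$, for any matrix with $\omega=k^\ell$. So assume $k>2^{400c\ell}$. We may also assume $t\le\omega$. Set

$$h=48c\ell,\qquad N=\lfloor12c\log p\rfloor,\qquad L=\ell k(k+1)/2 .$$

Then $k>2^{8h}$ and $N\ge k^2\ge50h^2\ln k$, so Lemma 3.1 supplies sets $S_1,\dots,S_k$. Note that $\omega,L,2^L\le Y$ and that $2t,\,d+1\le Y^2$.

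**Step 1: the similarity matrix.** A feature is a pair $(u,\xi)$, where $u\in[k]^\ell$ and $\xi=(\xi^1,\dots,\xi^\ell)$ with $\xi^i\in\{0,1\}^{S_{u_i}}$. We regard $\xi$ as a partial assignment of $x=(x^1,\dots,x^\ell)\in(\{0,1\}^N)^\ell$. Two features are similar when their assignments have a common extension, as in the graph of Feige et al. (1996).

There are at most $k^\ell2^{2N\ell/h}\le Y\sqrt p\le p$ features. Add features dissimilar to all others until there are exactly $p$.

Write $(u,x)$ for the feature with index $u$ that $x$ extends. For fixed $x$ these $k^\ell$ features form a cluster. Distinct features with the same $u$ are dissimilar, so $\omega=k^\ell$.

**Step 2: a family of dissimilar sets.** A *cell* is a triple $(i,e,\zeta)$, where $i\in[\ell]$ is its level, $e$ is a set of one or two players, and $\zeta$ is a 0/1 assignment to $\bigcap_{v\in e}S_v$. A *table* $T$ gives each cell a value $\pm1$. We read the value as a sign if $|e|=1$, and as the outcome of the game $e$ if $|e|=2$.

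Let $I_T$ consist of the features $(u,\xi)$ such that, for all $i$ and all $v\ne u_i$, the cell

$$\big(i,\ \{u_i,v\},\ \xi^i|_{S_{u_i}\cap S_v}\big)$$

says that $u_i$ beats $v$. Two distinct similar features have $u_i\ne u_i'$ for some $i$, and they consult the same cell for that game. They cannot both lie in $I_T$, so $I_T$ is a dissimilar set.

Give each feature the sign $\epsilon_T(u,\xi)=\prod_iT(i,\{u_i\},\xi^i)$. By (7), the origin is interior to $B$. By condition 2, on vectors supported in $I_T$, the linear form with coefficients $\epsilon_T$ is at most $D$ times the gauge of $B$. The Hahn–Banach theorem extends it to a linear form $\lambda_T$ on $\mathbb R^p$ with $\lambda_T\le D$ on $B$. Choose the extension to depend only on $I_T$ and on the signs of the features in $I_T$.

**Step 3: a matrix that detects winners.** For an assignment $x$ and $s\in\{\pm1\}^{\ell\times k}$, let $\beta^{x,s}$ have entry $\omega^{-1/2}\prod_is_{i,u_i}$ at each feature $(u,x)$, and zero elsewhere. Both $\pm\beta^{x,s}$ lie in $B$, so

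$$M\big((x,s),T\big):=t-\sqrt\omega\,\lambda_T(\beta^{x,s})\in[0,2t].$$

Each $x$ selects the set $A_x$ of $L$ cells whose assignments it extends. For fixed $x$, the values of $T$ on $A_x$ consist of a sign array $s(T)$ and tournaments $g(T)=(g^1,\dots,g^\ell)$. We claim that, for uniform $T$,

$$\mathbb E\big[M\big((x,s(T)),T\big)\ \big|\ g(T)=g\big]=t-\prod_if(g^i). \tag{8}$$

The left side is $t$ minus the sum over $u$ of the terms $\mathbb E[\epsilon_T(u,x)\lambda_T(e_{(u,x)})\mid g(T)=g]$, where $e_{(u,x)}$ is a standard basis vector.

If every $u_i$ is the winner of $g^i$, then $(u,x)\in I_T$ and the term is 1. Otherwise some $u_i$ loses a game in $g^i$. No feature of $I_T$ then uses the sign cell $(i,\{u_i\},x^i|_{S_{u_i}})$. Flipping that cell negates $\epsilon_T(u,x)$ and preserves $g(T)$ and $\lambda_T$, so the term is 0. This proves (8).

**Step 4: splitting the matrix.** This step is the factorization argument of Yannakakis (1991). For each row $\rho=(x,s)$, choose a feasible point $w^\rho=(\beta^\rho,z^\rho)$ of (2). Replace each $C_j$ by the polytope $C_j'=\operatorname{conv}\{L_jw^\rho\}_\rho\subseteq C_j$. This yields a polyhedron that contains every $w^\rho$, and on which $t-\sqrt\omega\lambda_T(\beta)\ge0$.

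By the affine Farkas lemma, this function agrees on $\mathcal A$ with $\sum_j\varphi_{j,T}(L_jw)$, where $\varphi_{j,T}$ is affine and nonnegative on $C_j'$. (The nonnegative constant term is absorbed into the first summand.) Hence

$$M=\sum_{j=1}^rM_j,\qquad M_j\ge0\ \text{entrywise},\qquad\operatorname{rank}M_j\le d+1 .$$

**Step 5: each part sees only small sets of games.** Let $\mu_j(\rho)=\mathbb E_TM_j(\rho,T)$, so that $\sum_j\mu_j(\rho)\le2t$. Call row $\rho$ of $M_j$ *light* if $\mu_j(\rho)<1/(rY^3)$, and *heavy* otherwise. A heavy row divided by its mean is at most $2trY^3\le p^{2c}$.

For each $j$, apply Lemma 4.1 to the normalized heavy rows of $M_j$, with $\gamma=Y^{-7}$ and $\Lambda=2c\ln p$. Since $2\Lambda\le4\cdot10^5c^2\ell^2\log Y\le Y^2$, we obtain a set $\mathcal H_j$ of cells with

$$|\mathcal H_j|\le Y^2\cdot Y\cdot Y^2\cdot Y^{14}=Y^{19}.$$

Consider $h^2$ cells of $\mathcal H_j$, all at one level, whose games form a witness. Selecting all of them prescribes at least $N/4$ bits of $x$, so a uniform $x$ does so with probability at most $2^{-N/4}\le2p^{-3c}$. Over all $j$, there are at most $rY^{19h^2}\le p^{2c}$ such collections.

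We can therefore fix an $x$ that selects none of these collections. By Lemma 3.1(a), for every $j$ and every level, the games appearing in $A_x\cap\mathcal H_j$ form a small set.

The left side of (8) equals

$$\mathbb E_s\sum_j\mathbb E\big[M_j((x,s),T)\mid T_{A_x}=(s,g)\big],$$

with $s$ uniform. Conditioning on $L$ bits increases the mean of a nonnegative function by a factor of at most $2^L$. So the light rows contribute at most $r2^L/(rY^3)\le Y^{-2}$.

For the heavy rows, replace the conditioning on $A_x$ by conditioning on $A_x\cap\mathcal H_j$. By Lemma 4.1, the total change is at most $2t\cdot2^L(d+1)\gamma\le Y^{-2}$. Thus

$$\Big|\,t-\prod_if(g^i)-\Phi(g)\Big|\le2Y^{-2}\quad\text{for all }g, \tag{9}$$

where $\Phi$ is a sum of nonnegative functions. Each summand depends on each $g^i$ only through a small set of games.

**Step 6: conclusion.** Since $16h^4\le2^h$, the number $\tau$ of Lemma 3.2 satisfies $\tau\ge2\cdot2^{-7h}k>1$. Let $\psi$ be the measure from that lemma, and put $\Psi=\psi^{\otimes\ell}$.

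The marginal of $\Psi$ on a product of small sets is a product of nonnegative measures, so $\Psi(\Phi)\ge0$. Also, $\Psi$ has mass 1 and total variation at most $k^\ell\le Y$. Integrating (9) gives

$$t-\tau^\ell\ge-2/Y\ge-1.$$

Since $t\ge1$, we conclude that $t\ge\tau^\ell/2\ge2^{-7h\ell}\omega=2^{-336c\ell^2}\omega$. □

The features in Step 1 have a familiar form. They can be realized as indicators of conjunctions of binary covariates, with two features declared similar when they can be active together.

### 4.1 CONSEQUENCES

For small clusters, the theorem determines the best worst-case distortion at any fixed polynomial size, up to a constant.

**Corollary 4.3.** *Let $c,\omega,p$ be positive integers with $\omega^2\le(\log p)/(10^5c)$. There is a similarity matrix on $p$ features, with largest cluster size $\omega$, for which the infimum of the distortion over descriptions with $r\le p^c$ and $d\le p^{1/(10^5c)}$ lies between $2^{-400c}\sqrt\omega$ and $\sqrt\omega$.*

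*Proof.* The lower bound is the case $\ell=1$. For the upper bound use the Lasso ball, with the $(p,2)$-description $|\beta_i|\le z_i$, $\sum_iz_i=\sqrt\omega$. □

With larger clusters, even polylogarithmic distortion is impossible at polynomial size.

**Corollary 4.4.** *For all sufficiently large $p$ and every integer $1\le c\le10^{-6}\log\log p$, there is a similarity matrix on $p$ features for which every description with $r\le p^c$ and $d\le2^{\sqrt{\log p}}$ has distortion at least*

$$(\log p)^{10^{-6}(\log\log p)/c}.$$

*In particular, for such $d$ and fixed $A\ge1$, distortion $(\log p)^A$ requires $r=p^{\Omega((\log\log p)/A)}$ in the worst case.*

*Proof.* Take $k=\lfloor(\log p)^{1/3}\rfloor$ and $\ell=\lfloor(\log k)/(1600c)\rfloor$. For large $p$ we have $\log k\ge\frac14\log\log p$, so $\ell\ge1$ and $\ell\ge(\log k)/(3200c)$. Since $c,\ell\le\log\log p$, we also have $\log Y\ge\max\{\ell k^2,\sqrt{\log p}\}$. Theorem 4.2 gives

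$$\log D\ge\ell\big(\tfrac12\log k-400c\ell\big)\ge\frac{\ell\log k}{4}\ge\frac{(\log\log p)^2}{10^6c}.$$

For the last claim take $c=\lfloor10^{-6}(\log\log p)/(2A)\rfloor$. □

We can now justify the comparison made in §1. On the graph of Corollary 4.3, suppose a convex set $\mathcal Z$ contains all clique indicators and has coordinate sum at most $t$ on every independent set. Then

$$B=\{\beta:\sqrt\omega|\beta|\le z\ \text{ for some } z\in\mathcal Z\}$$

satisfies (7), and satisfies condition 2 with $D=t/\sqrt\omega$. Hence $t\ge2^{-400c}\omega$ whenever $\mathcal Z$ is described by at most $p^c-2p$ linear inequalities. The simplex $\{z\ge0:\mathbf 1^Tz\le\omega\}$ already achieves $t=\omega$.

## 5 THRESHOLDING

Distortion has a direct meaning for variable selection. For an orthonormal design and a norm $J$, consider

$$\hat\beta=\arg\min_\beta\ \tfrac12\|y-\beta\|_2^2+J(\beta).$$

Then $\hat\beta=0$ exactly when $y^T\beta\le J(\beta)$ for all $\beta$. Call $J$ *calibrated* if $\hat\beta=0$ whenever $y$ is supported on a dissimilar set and $\|y\|_\infty\le1$. Such a norm does not pool weak evidence from unrelated features.

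By Proposition 2.2, the norm $\sqrt{J_R}$ is calibrated, and it gives $\hat\beta\ne0$ for every $y$ supported on a cluster with $\|y\|_2>1$. The Lasso is also calibrated, but it can erase a cluster with $\|y\|_2=\sqrt\omega$. Small programs share this defect.

**Corollary 5.1.** *Take the similarity matrix of Corollary 4.3. Let $J$ be a calibrated norm that depends only on $|\beta|$, and whose unit ball has a description of the size allowed there. Then $\hat\beta=0$ for some $y$ supported on a cluster with $\|y\|_2\ge2^{-400c}\sqrt\omega$.*

*Proof.* Calibration gives $J(\beta)\ge\|\beta\|_1$ on dissimilar sets. Let $D$ be the maximum of $J$ over Euclidean unit vectors supported on clusters, attained at $\beta^\circ$ on a cluster $C$. Then $\{J\le D\}$ has distortion at most $D$, so $D\ge2^{-400c}\sqrt\omega$.

Let $y$ be the restriction to $C$ of a subgradient of $J$ at $\beta^\circ$. For every $\beta$ we have $y^T\beta\le J(\beta_C)\le J(\beta)$, so $\hat\beta=0$. Finally, $\|y\|_2\ge y^T\beta^\circ=D$. □

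## 6 CONCLUSION

The rule behind the Pairwise Elastic Net is compatible with convexity, and one semidefinite constraint implements it for every similarity matrix. Quadratic and second-order cone programs of polynomial size cannot implement it in general. On the matrices of Corollary 4.3, they improve on the distortion of the Lasso by at most a constant factor.

These are worst-case, asymptotic statements about description size, and we have not optimized the large constants. Two questions remain open. The size needed for bounded distortion with second-order cones lies between $p^{\Omega(\log\log p)}$ and $p^{O(\log p)}$, and we do not close that gap. Our hard instances also have small clusters, and we do not know whether polynomial-size programs can be forced to have distortion $p^{\Omega(1)}$.
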